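# Nested Sampling Sets for Bandlimited Graph Signals Near the Nyquist Rate in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy selection by graph spectral proxies orders the vertices of a graph once, without computing its Fourier basis, so that an initial segment can serve as a sampling set at any bandwidth. It solves an eigenvector problem for each sample and has no approximation guarantee. We show that such an ordering can be nearly optimal in sample count, stability and running time simultaneously. Let $r(\omega)$ be the number of Laplacian eigenvalues at most $\omega$. For every connected graph with $N$ vertices and polynomially bounded weights, a randomized algorithm computes one ordering in time $|E|\,\mathrm{poly}(\varepsilon^{-1}\log N)$. For every $\omega$, an initial segment of at most $(1+\varepsilon)\,r((1+\varepsilon)\omega)$ vertices determines all $\omega$-bandlimited signals. The noise amplification is optimal up to a factor $\mathrm{poly}(\varepsilon^{-1}\log N)$, and reconstruction also takes nearly linear time. The main tool enlarges a determinantal sample using only a few matrix–vector products. We also show that, with access through such products, some oversampling is necessary for this speed.

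## I. Introduction

A graph signal is $\omega$-bandlimited if it is a combination of Laplacian eigenvectors with eigenvalues at most $\omega$. If there are $r(\omega)$ such eigenvectors, recovery needs at least $r(\omega)$ samples. This is the Nyquist count of the graph. A useful sampling set should be close to this size, tolerate noise, and be much cheaper to find than the eigenvectors.

Anis, Gadde and Ortega [1] select vertices one at a time, each where the smoothest signal vanishing on the previous ones is largest. Smoothness is measured by a power of the Laplacian, called a spectral proxy. Their method never forms the Fourier basis. It also never needs the bandwidth: a user who wants a wider band continues down the list and keeps all earlier measurements. They leave open the problem of finding an efficient algorithm with an approximation guarantee. In addition, their cost is at least the number of samples times the number of edges.

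We show that both features of the method can be kept with nearly optimal guarantees, at a total cost close to that of reading the graph.

### A. Related work

*1) Methods that use the Fourier basis.* Greedy rules applied to the first $r$ eigenvectors appear in [2], [3]. Volume sampling [4], [5] and barrier methods [6] give provably stable sets of size $r$ or $(1+\varepsilon)r$ for a prescribed bandwidth. Writing down their input already takes $Nr$ operations. The nearly linear-time sparsifier of [7] selects $O(N)$ edges of a graph, and does not treat vertex sampling near the critical size.

*2) Methods that avoid the Fourier basis.* Faster heuristics are given in [8], [9], and determinantal sampling by random walks in [10]. The closest general guarantee is that of Puy, Tremblay, Gribonval and Vandergheynst [11]. They estimate leverage scores by filtering random signals and draw $O(r\log r)$ independent samples. Independent sampling cannot avoid the logarithm, as a graph with $r$ components shows. To our knowledge, no earlier nearly linear-time method guarantees a factor $1+\varepsilon$ on general weighted graphs, even for one bandwidth with a spectral gap.

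*3) Nested selection.* In the limit of high proxy order, the method of [1] is Gaussian elimination with partial pivoting, whose worst-case growth is exponential. Shah and Urschel [12] showed that randomized partial pivoting can be almost as bad, and that a row ordering with polynomial growth nevertheless exists. Determinantal measures with ordered kernels can be coupled so that their samples are nested [13, Theorem 2.9]. The proof there does not provide an algorithm.

### B. Contributions of this work

1. We compute, in nearly linear time, one vertex ordering that gives stable sampling near the Nyquist count at every bandwidth (Theorem 2). The running time does not grow with the number of samples.
2. Every initial segment approximately maximizes the cutoff frequency of [1], when compared with sets smaller by a factor $1+\varepsilon$ (Corollary 1).
3. We give a matrix-free procedure that adds points to a determinantal sample so that it approximately follows a larger determinantal measure (Propositions 1 and 2). Its errors add over successive bandwidths. This is why the dependence on $1/\varepsilon$ is polynomial.
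4. We prove that sampling at exactly the Nyquist count can require $\Omega(r)$ matrix–vector products (Proposition 3).

The construction builds on several known ideas. We use stochastic localization in its noisy-observation form [14], applied to determinantal sampling in [15], and analyze discretization by Girsanov's theorem as in [16]. The candidate pool is adapted from intermediate sampling [17]. The repair step follows adaptive and ridge-leverage sampling [18], and the filters follow [19]. The key new step is a choice of observation rates under which one observation process describes two different measures.

Section II fixes notation. Section III develops the enlargement procedure, and Section IV applies it to sampling. Section V proves the lower bound, and Section VI concludes.

## II. Background

### A. Notation

The variation operator $L$ is symmetric and positive semidefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. The space $PW_\omega$ is spanned by the eigenvectors with eigenvalue at most $\omega$, and $r(\omega)=\dim PW_\omega$. We write $f_S$ for a subvector and $A_S$ for a principal submatrix. Norms are Euclidean or spectral, and logarithms are natural.

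The cutoff estimate of order $k$ from [1] is

$$
\Omega_k(S)=\min_{f\ne0,\ f_S=0}\left(\frac{\|L^kf\|}{\|f\|}\right)^{1/k}.
$$

Arithmetic operations, elementary functions, and uniform or Gaussian draws have unit cost.

### B. Determinantal measures

For $A\succeq0$, define a probability measure on subsets and its marginal kernel by

$$
\mu_A(S)=\frac{\det A_S}{\det(I+A)},\qquad K=I-(I+A)^{-1}\preceq A.
$$

We use the standard identities [13]

$$
\Pr(T\subseteq S)=\det K_T,\qquad
\mathbb E(1+\theta)^{|S|}=\det(I+\theta K). \tag{1}
$$

In particular, $|S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$.

For a real vector $h$, the tilted measure is $\mu_A^h(S)\propto\mu_A(S)\exp(\sum_{i\in S}h_i)$. It is the determinantal measure of $e^{h/2}Ae^{h/2}$, where $e^{h/2}$ is diagonal. Let $m_A(h)$ be its vector of inclusion probabilities.

The Jacobian of $m_A$ is the covariance matrix $\operatorname{diag}(K)-K\circ K$, with $K$ the tilted kernel and $\circ$ the entrywise product. This matrix lies between $0$ and $I$. Hence $m_A$ is 1-Lipschitz.

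### C. Standard tools

*Relative entropy.* We write $D(X\|\mu)$ for the relative entropy of the law of $X$ with respect to $\mu$. We use its convexity, chain rule and data processing inequality, together with

$$
\mathbb E\,\phi(X)\le D(X\|\mu)+\log\mathbb E_\mu e^{\phi}. \tag{2}
$$

*Girsanov's formula* [20, Ch. 7]. Consider processes $dh_i=u_i\,dt+\sqrt{\sigma_i}\,d\xi_i$ started at $0$, where $\xi$ is a standard Brownian motion. Suppose $\sigma$ is constant between fixed grid times, is determined by the past of $h$, and is bounded above and away from zero. If two path laws have the same rule $\sigma$ and bounded drifts $u,u'$ adapted to $h$, then

$$
D(\mathbb Q\|\mathbb Q')=\frac12\,\mathbb E_{\mathbb Q}\int\sum_i\frac{(u_i-u_i')^2}{\sigma_i}\,dt. \tag{3}
$$

A drift that depends on a hidden variable is first replaced by its conditional expectation given the past of $h$.

*Matrix Bernstein inequality* [21]. Let $Z_v$ be independent, centered, symmetric $N\times N$ matrices with $\|Z_v\|\le R$ and $\|\sum_v\mathbb EZ_v^2\|\le V$. Then

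$$
\Pr\Big(\Big\|\sum_vZ_v\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big). \tag{4}
$$

*Laplacian solvers* [22]. A positive definite, symmetric, diagonally dominant system of order $N$ with $m$ nonzero entries can be solved to relative error $\delta$ in its energy norm in expected time $m\log^{O(1)}N\log(1/\delta)$.

Our algorithms estimate diagonal entries of matrices, using a fresh random seed each time. Until Section IV-D, we analyze an ideal run in which an estimate outside its stated tolerance is overwritten by an admissible value. We then show that the actual run agrees with it with high probability.

## III. Enlarging a Determinantal Sample

### A. Coupling by noisy observation

Let $B\preceq B'$ be positive definite $n\times n$ matrices, and put $\mu=\mu_B$ and $\nu=\mu_{B'}$. Given a set $X$ with law close to $\mu$, we want a superset with law close to $\nu$. Define

$$
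g(h,t)=m_{B'}(h+t\mathbf1)-m_B(h),\qquad t\ge0.
$$

Since $e^tB'\succeq B$ and the marginal kernel is monotone in its defining matrix, every entry of $g$ lies in $[0,1]$.

We observe the indicator vector $x$ of $X$ in Gaussian noise, at rate approximately $1/g_i$ in coordinate $i$. With these rates, adding $t$ to every coordinate makes the record look like a noisy observation of a sample from $\nu$. Thresholding recovers that sample.

> **Algorithm 1: Enlargement**
>
> **Input:** $X$, $B$, $B'$, and $\beta,\eta\in(0,1]$.
>
> 1. Set $b=1+\log(1/\beta)$, $T=\lceil192b^2/\eta\rceil$, $\gamma=1/\lceil2000bT/\eta^2\rceil$, $\delta=\gamma^3$ and $h=0$.
> 2. For $t=0,\delta,\dots,T-\delta$:
>    - From $B,B',h,t$, compute $\hat g$ with $\gamma\le\hat g_i-g_i(h,t)\le3\gamma$ for all $i$.
>    - Add to each $h_i$ an independent Gaussian with mean $\delta(x_i-\frac12)/\hat g_i$ and variance $\delta/\hat g_i$.
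> 3. Return $Y=X\cup\{i:h_i+T>0\}$.

**Proposition 1.** *Suppose $\beta I\preceq B\preceq B'$ and $B'_{ii}\le1/\beta$ for all $i$. For any random input $X$, Algorithm 1 returns $Y\supseteq X$ with*

$$
D(Y\|\nu)\le D(X\|\mu)+\eta n.
$$

*Proof.* By convexity we may fix the seeds of the estimates. At each grid time, $\hat g$ is then a function of the current $h$. Write $\Delta=D(X\|\mu)$.

*Step 1: A pointwise bound.* For $i\notin S$, the ratio $\nu(S\cup\{i\})/\nu(S)$ is a Schur complement in $B'$, so it lies in $[\beta,1/\beta]$. Comparing every set with a set $Y$ having indicator $y$ gives

$$
\frac1{\nu^z(Y)}\le\prod_i\left(1+\beta^{-1}e^{-(2y_i-1)z_i}\right) \tag{5}
$$

for every $z$. The same bound holds for $\mu$. Taking $z=0$ shows that $\mu(S)\ge e^{-nb}$ for all $S$, and therefore $\Delta\le nb$.

*Step 2: Three path laws.* Put $\sigma_i=1/\hat g_i\in[1/2,1/\gamma]$, held constant between grid times. The algorithm generates the grid values of

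$$
dh_i=\sigma_i(x_i-\tfrac12)\,dt+\sqrt{\sigma_i}\,d\xi_i. \tag{6}
$$

Let $\mathbb Q$ be the law of this path. Let $\mathbb P_\mu$ be its law when $x$ is instead drawn from $\mu$. Finally, let $\mathbb P_\nu$ be the law of $h=z-t\mathbf1$, where $y\sim\nu$ and

$$
dz_i=\sigma_i(y_i-\tfrac12)\,dt+\sqrt{\sigma_i}\,d\xi_i,\qquad z(0)=0. \tag{7}
$$

All three laws use the same rule to compute $\sigma$ from $h$.

Because $(x_i-\frac12)^2=\frac14$, the likelihood of (6) up to time $t$ depends on $x$ only through $e^{\langle h(t),x\rangle}$. Thus the posterior of $x$ under $\mathbb P_\mu$ is $\mu^{h(t)}$. Likewise, the posterior of $y$ under $\mathbb P_\nu$ is $\nu^{h(t)+t\mathbf1}$. The two adapted drifts of $h_i$ are therefore

$$
\sigma_i\big(m_B(h)_i-\tfrac12\big)
\quad\text{and}\quad
\sigma_i\big(m_{B'}(h+t\mathbf1)_i-\tfrac12\big)-1.
$$

Their difference is $1-\sigma_ig_i(h,t)=\sigma_i(\hat g_i-g_i(h,t))$.

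*Step 3: Comparing the path laws.* Under $\mathbb Q$, the change in $h$ since the last grid time has mean squared norm at most

$$
n\left(\frac{\delta}{\gamma}+\frac{\delta^2}{4\gamma^2}\right)\le2n\gamma^2.
$$

By the Lipschitz property, the corresponding change in $g$ has mean squared norm at most $16n\gamma^2+2n\delta^2\le18n\gamma^2$. Including the estimation error gives $\mathbb E_{\mathbb Q}\|\hat g-g(h(t),t)\|^2\le54n\gamma^2$. Hence

$$
\mathcal E:=\mathbb E_{\mathbb Q}\int_0^T\sum_i\sigma_i(\hat g_i-g_i)^2\,dt\le54\gamma Tn.
$$

Data processing gives $D(\mathbb Q\|\mathbb P_\mu)\le\Delta\le nb$. Formula (3) expresses both relative entropies of $\mathbb Q$ as half squared distances in the same norm. The triangle inequality yields

$$
D(\mathbb Q\|\mathbb P_\nu)-D(\mathbb Q\|\mathbb P_\mu)
\le\sqrt{2nb\,\mathcal E}+\frac{\mathcal E}{2}\le\frac{\eta n}4. \tag{8}
$$

In particular, $D(\mathbb Q\|\mathbb P_\nu)\le2nb$.

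*Step 4: The cost of thresholding.* From now on write $z=h(T)+T\mathbf1$. In (7), for any set $R$, the variable

$$
\prod_{i\in R}\exp\Big(-\tfrac12(2y_i-1)z_i+\tfrac18\int_0^T\sigma_i\,dt\Big)
$$

is the terminal value of an exponential martingale of mean one. Since $\sigma_i\ge1/2$,

$$
\mathbb E_{\mathbb P_\nu}\prod_{i\in R}e^{-|z_i|/2}\le e^{-|R|T/16}. \tag{9}
$$

Let $\Phi=\sum_i\log(1+\beta^{-1}e^{-|z_i|})$ and $q=12b/\eta$, so that $T\ge16qb$. Convexity gives $(1+u/\beta)^q\le1+e^{qb}u$ for $u\in[0,1]$. Expanding the product and using (9), we obtain

$$
\mathbb E_{\mathbb P_\nu}e^{q\Phi}\le(1+e^{qb-T/16})^n\le2^n.
$$

By (2), $\mathbb E_{\mathbb Q}\Phi\le(2nb+n)/q\le\eta n/4$.

Now apply (5) to the output $Y$. For $i\notin X$, we have $(2y_i-1)z_i=|z_i|$, so these coordinates contribute at most $\Phi$ to the logarithm. For $i\in X$, equation (6) gives $\mathbb E[e^{-h_i(T)}\mid X]=1$. Each such coordinate contributes at most $\beta^{-1}e^{-T}\le\eta/4$ in expectation. Thus

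$$
\mathbb E[-\log\nu^z(Y)]\le\eta n/2. \tag{10}
$$

*Step 5: Combining the errors.* Form a reference law by drawing the path from $\mathbb P_\nu$, and then drawing $X\sim\mu^{h(T)}$ and $Y\sim\nu^z$ independently. Its $Y$-marginal is $\nu$. Data processing and the chain rule give

$$
D(Y\|\nu)\le D(\mathbb Q\|\mathbb P_\nu)
+\mathbb E\,D\big((X\mid h)\,\|\,\mu^{h(T)}\big)
+\mathbb E[-\log\nu^z(Y)].
$$

The chain rule applied to $(X,h)$ shows that the middle term equals $\Delta-D(\mathbb Q\|\mathbb P_\mu)$. Inequalities (8) and (10) complete the proof. ∎

### B. Restricting to a pool of candidates

The error in Proposition 1 is proportional to the size of the ground set. For narrow bands we need an error proportional to the much smaller sample size. We obtain it by first hiding $X$ in a random pool.

**Proposition 2.** *Let $a\ge1$, let $d_v>0$, and put $s=\sum_vd_v$. Suppose*

$$
a^{-1}\operatorname{diag}(d)\preceq A\preceq A'\preceq aI,\qquad A'_{vv}\le d_v\le a,
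$$

*and let $X$ satisfy $D(X\|\mu_A)\le s$. For $\eta\in(0,1]$, set $M=10a/\eta$ and $p_v=\min(1,Md_v)$.*

*Draw $\mathcal Z$ by including each $v$ independently with probability $p_v$, and set $\mathcal U=X\cup\mathcal Z$. Run Algorithm 1 on $\mathcal U$ with*

$$
B_{uv}=\frac{A_{uv}}{\sqrt{p_up_v}},\qquad
B'_{uv}=\frac{A'_{uv}}{\sqrt{p_up_v}},\qquad
\beta=\frac1{aM},
$$

*and accuracy $\eta/(4M)$. The output satisfies $X\subseteq Y\subseteq\mathcal U$ and*

$$
D(Y\|\mu_{A'})\le D(X\|\mu_A)+\eta s.
$$

*Proof.* The hypotheses of Proposition 1 follow from $1/M\le d_v/p_v\le a$. By (1) and (2),

$$
\mathbb E|X|\le s+(e-1)\operatorname{tr}A\le3s,
\qquad\text{so}\qquad \mathbb E|\mathcal U|\le2Ms.
$$

Let $\pi_0$ be the law of $\mathcal Z$. Given $X$, a pool $\mathcal U\supseteq X$ has probability $\pi_0(\mathcal U)\prod_{v\in X}p_v^{-1}$. If $X$ had law $\mu_A$, the pool would therefore have law

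$$
\pi(\mathcal U)=\pi_0(\mathcal U)\frac{\det(I+B)}{\det(I+A)},
$$

and the posterior of $X$ would be $\mu_B$. Define $\pi'$ in the same way from $A'$.

Apply Proposition 1 conditionally on $\mathcal U$. The chain rule, used for $(X,\mathcal U)$ and for $(Y,\mathcal U)$, gives

$$
D(Y\|\mu_{A'})\le D(X\|\mu_A)
+\mathbb E\log\frac{\pi(\mathcal U)}{\pi'(\mathcal U)}+\frac{\eta s}2. \tag{11}
$$

For a set $S$, let $V_S=\operatorname{diag}(\mathbf1_S(v)/p_v)$. With $K$ the marginal kernel of $A$,

$$
\log\frac{\pi(\mathcal U)}{\pi_0(\mathcal U)}
=\log\det\big(I+K^{1/2}(V_{\mathcal U}-I)K^{1/2}\big)
\le\operatorname{tr}K(V_{\mathcal U}-I).
$$

Since $K_{vv}\le d_v$ and $d_v(p_v^{-1}-1)\le1/M$, its expectation is at most $\mathbb E|X|/M\le3s/M$.

Let $K'$ be the marginal kernel of $A'$, and put $Z=K'^{1/2}(V_{\mathcal Z}-I)K'^{1/2}$. Then $I+Z\succeq I/(1+a)$. Using $\mathcal U\supseteq\mathcal Z$ and $\log(1+u)\ge u-u^2/(1+u)$, we get

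$$
\log\frac{\pi'(\mathcal U)}{\pi_0(\mathcal U)}
\ge\log\det(I+Z)\ge\operatorname{tr}Z-(1+a)\operatorname{tr}Z^2.
$$

Here $\mathbb EZ=0$ and $\mathbb E\operatorname{tr}Z^2=\sum_v(K'_{vv})^2(p_v^{-1}-1)\le s/M$. The middle term of (11) is thus at most $5as/M=\eta s/2$. ∎

## IV. Sampling Set Selection Using Low-Pass Filters

### A. Nested sets for nested filters

Fix $0<\varepsilon\le1/2$ and a number $J$ of bandwidths. Put

$$
\Lambda=35\log\frac{20NJ}{\varepsilon},\qquad
\alpha=\frac{\varepsilon^2}{1000\Lambda J^3}.
$$

Let $F_1,\dots,F_J$ be symmetric matrices, accessed through products with vectors, and let $G_j=F_j^2$. We assume the following.

- **(H1)** $G_1\preceq\dots\preceq G_J\preceq I$.
- **(H2)** There are integers $1\le r_1\le\dots\le r_J$ such that the eigenvalues of $G_j$ after its $r_j$ largest sum to at most $\alpha^2$.

The algorithm does not need the $r_j$. It starts by estimating the scores

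$$
\ell_j^*(v)=(G_j)_{vv}+\frac{1+\operatorname{tr}G_j}{N}
$$

by values $\ell_j\in[\ell_j^*,2\ell_j^*]$. Taking running maxima makes $\ell_j$ nondecreasing in $j$ and preserves these bounds. We have $\ell_j(v)\le6$ and $\sum_v\ell_j(v)\le10r_j$. Define

$$
w_j(v)=\frac1{\alpha^2\ell_j(v)},\qquad
W_{j,S}=\operatorname{diag}(w_j\mathbf1_S),\qquad
A_j=\frac{G_j}{\alpha}+\alpha\operatorname{diag}(\ell_j).
$$

The weights satisfy

$$
1\le w_j(v)\le\frac{N}{\alpha^2(1+\operatorname{tr}G_j)}. \tag{12}
$$

The algorithm follows the measures $\mu_{A_j}$. Each sample covers almost all directions passed by $F_j$, and a small repair set covers the rest.

> **Algorithm 2: Nested sampling sets**
>
> Set $X_0=\emptyset$ and $G_0=0$. For $j=1,\dots,J$:
>
> 1. Enlarge $X_{j-1}$ to $X_j$ by Proposition 2, with $A=G_{j-1}/\alpha+\alpha\operatorname{diag}(\ell_j)$, $A'=A_j$, $d=2\ell_j/\alpha$, $a=2/\alpha^2$ and $\eta=\alpha^2$.
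> 2. Let $H=I+F_jW_{j,X_j}F_j$ and $C=F_jH^{-1}F_j$. Compute $c_v\in[c_v^*,2c_v^*]$, where $c_v^*=C_{vv}+1/w_j(v)$.
> 3. Put each $v$ in $R_j$ independently with probability $q_v=\min(1,\Lambda c_v)$.
> 4. Output $S_j=X_j\cup R_1\cup\dots\cup R_j$.

**Theorem 1.** *Under (H1) and (H2), Algorithm 2 can be run with $\alpha^{-O(1)}$ products with the $F_j$ and $N\alpha^{-O(1)}$ other operations. Its output is nested. With probability at least $1-\varepsilon$, every $j$ satisfies*

$$
|S_j|\le(1+\varepsilon)r_j,\qquad
G_j-\tfrac14I\preceq2F_jW_{j,S_j}F_j\preceq4\alpha^{-8}I. \tag{13}
$$

*Proof.* Condition on the scores. We show that the ideal run fails with probability at most $2\varepsilon/5$. Section IV-D treats the cost and the estimation failures.

*Step 1: Accumulated error.* Put $A_0=0$ and $\Delta_j=D(X_j\|\mu_{A_j})$, so $\Delta_0=0$. The matrix $A$ used at stage $j$ dominates $A_{j-1}$, and hence so do its principal minors. Therefore

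$$
D(X_{j-1}\|\mu_A)
\le\Delta_{j-1}+\log\frac{\det(I+A)}{\det(I+A_{j-1})}
\le\Delta_{j-1}+\alpha\sum_v\ell_j(v).
$$

The matrix hypotheses of Proposition 2 follow from $(G_j)_{vv}\le\ell_j(v)\le6$. That proposition adds at most $2\alpha\sum_v\ell_j(v)$ to the error. By induction,

$$
\Delta_j\le3j\alpha\sum_v\ell_j(v)\le30J\alpha r_j. \tag{14}
$$

The required entropy hypothesis holds throughout, since $3J\alpha\le2/\alpha$.

*Step 2: Size of the sample.* The eigenvalues of $A_j$ after its $r_j$ largest sum to at most

$$
\alpha+\alpha\sum_v\ell_j(v)\le11\alpha r_j.
$$

To see this, bound their sum by the trace of $A_j$ on the span of the last $N-r_j$ eigenvectors of $G_j$. The same bound holds for the marginal kernel $K_j$. In particular, $\operatorname{tr}K_j\le2r_j$.

The Bernoulli representation now gives $\mathbb E_{\mu_{A_j}}e^{(|S|-r_j)_+}\le e^{22\alpha r_j}$. By (2) and (14),

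$$
\mathbb E(|X_j|-r_j)_+\le52J\alpha r_j. \tag{15}
$$

*Step 3: Size of the repair set.* Let $A_j/S$ be the Schur complement of $(A_j)_S$ in $A_j$. Expansion in principal minors gives

$$
\det(A_j)_S\,\det\big(I+\alpha(A_j/S)\big)
=\sum_{T\supseteq S}\alpha^{|T|-|S|}\det(A_j)_T.
$$

Summing over $S$ and using (1),

$$
\mathbb E_{\mu_{A_j}}\det\big(I+\alpha(A_j/S)\big)
=\det(I+\alpha K_j)\le e^{2\alpha r_j}. \tag{16}
$$

Since $\alpha A_j=G_j+\operatorname{diag}(1/w_j)$, the Woodbury identity gives

$$
\alpha(A_j/X_j)=\big(C+\operatorname{diag}(1/w_j)\big)_{X_j^c}.
$$

Also $0\preceq C\preceq G_j\preceq I$, and $\log(1+u)\ge u/2$ on $[0,1]$. Thus (2) and (16) imply

$$
\mathbb E\operatorname{tr}C_{X_j^c}\le2\Delta_j+4\alpha r_j.
$$

For $v\in X_j$, the inequality $H\succeq I+w_j(v)F_je_ve_v^\top F_j$ gives $C_{vv}\le1/w_j(v)$. Since $\sum_v1/w_j(v)\le10\alpha^2r_j$, we conclude that

$$
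\mathbb E\operatorname{tr}C\le65J\alpha r_j,\qquad
\mathbb E|R_j|\le140\Lambda J\alpha r_j.
$$

Together with (15), this gives $\mathbb E(|S_j|-r_j)_+\le200\Lambda J^2\alpha r_j$. By Markov's inequality and a union bound, some size bound in (13) fails with probability at most $200\Lambda J^3\alpha/\varepsilon=\varepsilon/5$.

*Step 4: The lower matrix bound.* Condition on everything preceding the draw of $R_j$, and put $a_v=H^{-1/2}F_je_v$. Then $\|a_v\|^2=C_{vv}$ and $\sum_va_va_v^\top\preceq I$. Apply (4) to

$$
Z_v=\big(\mathbf1_{R_j}(v)/q_v-1\big)a_va_v^\top.
$$

Terms with $q_v=1$ vanish, and we may take $R=V=1/\Lambda$. The sum has norm at most $1/4$, except with probability $2Ne^{-\Lambda/35}=\varepsilon/(10J)$.

Multiplying on both sides by $H^{1/2}$ and using $1/q_v\le w_j(v)$, we obtain

$$
G_j\preceq F_jW_{j,R_j}F_j+\tfrac14H
\preceq2F_jW_{j,S_j}F_j+\tfrac14I.
$$

*Step 5: The upper matrix bound.* Generate each pool coin and repair coin by comparing an independent uniform variable with its inclusion probability. Through stage $j$, every such probability for vertex $v$ is at most $40\alpha^{-5}\ell_j(v)$.

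Let $\bar S_j$ contain $v$ if one of its $2j$ uniform variables is below this value. Then $\bar S_j$ contains $S_j$ and all pools through stage $j$. Its vertices are included independently, with

$$
\Pr(v\in\bar S_j)\le80J\alpha^{-5}\ell_j(v)\le\alpha^{-6}\ell_j(v). \tag{17}
$$

Each matrix $F_je_ve_v^\top F_j/\ell_j(v)$ has norm at most one. Their sum over $\bar S_j$ has mean at most $\alpha^{-6}I$. Applying (4) to the centered sum, with $R=1$ and $V=t=\alpha^{-6}$, gives

$$
\|F_jW_{j,\bar S_j}F_j\|\le2\alpha^{-8}, \tag{18}
$$

except with probability at most $\varepsilon/(10J)$. A union bound completes the proof. ∎

### B. A sampling theorem for all bandwidths

We now choose filters for a graph and obtain the main result.

**Theorem 2.** *Let $L$ be the combinatorial or symmetric normalized Laplacian of a connected graph with $N\ge2$ vertices and edge weights in $[1,\Gamma]$. Let $0<\varepsilon\le1/2$. There is a number*

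$$
\kappa=\big(\varepsilon^{-1}\log(N\Gamma)\big)^{O(1)}
$$

*and a randomized algorithm with expected running time $\kappa|E|$ that orders the vertices and assigns an initial segment $S(\omega)$ to every $\omega\ge0$. With probability at least $1-\varepsilon$, the following hold simultaneously for all $\omega$ and all $f\in PW_\omega$.*

1. *Size:*
$$|S(\omega)|\le(1+\varepsilon)\,r((1+\varepsilon)\omega).$$
2. *Stability:*
$$\|f_{S(\omega)}\|^2\ge\frac{r(\omega)}{\kappa N}\|f\|^2.$$
3. *Reconstruction: from $y=f_{S(\omega)}+e$, with arbitrary noise $e$, one can compute in expected time $\kappa|E|$ a signal $\hat f$ with*
$$\|\hat f-f\|\le\sqrt{\frac{\kappa N}{r(\omega)}}\,\|e\|+N^{-10}\|f\|.$$

*For an arbitrary symmetric operator $0\preceq L\preceq I$, the same statements hold whenever $r(\omega)\ge1$, with $r(\omega+\varepsilon)$ in the size bound and $\Gamma=1$. Selection and reconstruction then each use at most $\kappa$ products with $L$ and $\kappa N$ other operations.*

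*Proof.* Put $\zeta=\alpha N^{-11}/5$, where $\alpha$ is determined by the value of $J$ chosen below. The polynomial

$$
\varphi(u)=\sum_{i>d/2}\binom di u^i(1-u)^{d-i}
$$

increases from $0$ to $1$ on $[0,1]$. By Hoeffding's inequality, a degree $d=O(\varepsilon^{-2}\log(1/\zeta))$ ensures that

$$
\varphi(u)\le\zeta\ \text{ for }u\le\tfrac12-\tfrac{\varepsilon}{18},
\qquad
\varphi(u)\ge1-\zeta\ \text{ for }u\ge\tfrac12+\tfrac{\varepsilon}{18}.
$$

The nonzero eigenvalues of either Laplacian lie between $\lambda_-=(N^3\Gamma)^{-1}$ and $\lambda_+=2N\Gamma$. Set

$$
\omega_j=(1+\varepsilon/4)^{j-4}\lambda_-,
\qquad
F_j=\varphi\big((I+L/\omega_{j+1})^{-1}\big).
$$

Let $J$ be the first index with $\omega_J\ge\lambda_+$, so $J=O(\varepsilon^{-1}\log(N\Gamma))$. For a general operator, take instead

$$
\omega_j=j\varepsilon/3,\qquad J=\lceil3/\varepsilon\rceil,\qquad
F_j=\varphi\big(\tfrac12I+\tfrac14(\omega_{j+1}I-L)\big).
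$$

In both cases the frequency responses lie in $[0,1]$ and increase with $j$. The response of $F_j$ is at least $1-\zeta$ up to $\omega_j$ and at most $\zeta$ beyond $\omega_{j+2}$. Thus (H1) and (H2) hold with $r_j=\max(1,r(\omega_{j+2}))$.

Run Algorithm 2 and list the vertices in the order $S_1,\ S_2\setminus S_1,\dots$, followed by any remaining vertices. Given $\omega$, let $j$ be the first index with $\omega_j\ge\omega$, or $J$ if there is none. Set $S(\omega)=S_j$.

Statement 1 follows from (13) and $(1+\varepsilon/4)^3\le1+\varepsilon$. For $j=1$ in the Laplacian case, use $r(\omega_3)=r(0)$. The additive version follows in the same way.

For reconstruction, write $F=F_j$, $G=G_j$ and $W=W_{j,S_j}$, and extend $y$ by zeros. Define

$$
\mathcal M=2FWF+I-G,\qquad \hat f=2\mathcal M^{-1}FWy.
$$

By (13), $\frac34I\preceq\mathcal M\preceq5\alpha^{-8}I$. Since also $\mathcal M\succeq2FWF$, we have $\|2\mathcal M^{-1}FW^{1/2}\|\le\sqrt{8/3}<2$. Moreover,

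$$
\mathcal M(\hat f-f)=2FW(y-Ff)-(I-G)f.
$$

For $f\in PW_\omega$, we have $\|f-Ff\|\le\zeta\|f\|$ and $\|f-Gf\|\le2\zeta\|f\|$. Also $1+\operatorname{tr}G\ge r(\omega)$, so (12) gives $\|W\|\le N/(\alpha^2r(\omega))$. Consequently,

$$
\begin{aligned}
\|\hat f-f\|
&\le2\|W^{1/2}e\|+(2\sqrt N/\alpha+3)\zeta\|f\|\\
&\le2\|W^{1/2}e\|+N^{-10}\|f\|.
\end{aligned}\tag{19}
$$

This proves the error bound in statement 3 for $\kappa\ge5/\alpha^2$. Taking $e=-f_{S(\omega)}$ makes $\hat f=0$ and proves statement 2. The running times are verified in Section IV-D. ∎

The stability bound has the correct scale. For the combinatorial Laplacian, the constant signal is bandlimited and satisfies $\|f_S\|^2/\|f\|^2=|S|/N$. No set of $O(r(\omega))$ vertices can therefore improve statement 2 by more than a factor $O(\kappa)$.

The reconstruction also tolerates model mismatch. Fix any signal $f$ and bandwidth $\omega$ before the algorithm runs, and let $e$ be the component of $f$ orthogonal to $PW_\omega$. By (17), the ideal run has $\mathbb E\|W^{1/2}e\|^2\le\alpha^{-8}\|e\|^2$. After enlarging $\kappa$, Markov's inequality and (19) give

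$$
\|\hat f-f\|\le\kappa\operatorname{dist}(f,PW_\omega)+N^{-10}\|f\|
$$

from noiseless samples, with probability at least $1-2\varepsilon$.

### C. Cutoff frequency

The same ordering gives a guarantee for the objective of [1], at every budget and every proxy order.

**Corollary 1.** *Let $L$ be either Laplacian, and let $T_m$ be the first $m$ vertices of the ordering. On the event in Theorem 2, for all $m<N$ and $k\ge1$,*

$$
\Omega_k(T_m)\ \ge\
\frac{(\kappa N)^{-1/(2k)}}{1+\varepsilon}\,
\max_{|S|\le m/(1+\varepsilon)}\Omega_k(S).
$$

*The factor is at least $1-2\varepsilon$ when $k\ge\log(\kappa N)/(2\varepsilon)$.*

*Proof.* Put $r=\lfloor m/(1+\varepsilon)\rfloor$. For any set of at most $r$ vertices, some nonzero combination of the first $r+1$ eigenvectors vanishes on it. The maximum is therefore at most $\lambda_{r+1}$, which we may assume is positive.

Take $0\le\omega<\lambda_{r+1}/(1+\varepsilon)$. Statement 1 gives $S(\omega)\subseteq T_m$. Let $P$ project onto $PW_\omega$, and let $Q$ project onto signals vanishing on $T_m$. Statement 2 gives

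$$
\|PQ\|^2=\|QP\|^2\le1-\frac1{\kappa N}.
$$

Every signal $f$ vanishing on $T_m$ thus satisfies

$$
\|L^kf\|\ge\omega^k\|(I-P)f\|\ge\omega^k(\kappa N)^{-1/2}\|f\|.
$$

Let $\omega$ increase to $\lambda_{r+1}/(1+\varepsilon)$. ∎

### D. Complexity and implementation issues

Algorithm 2 has $\alpha^{-O(1)}$ rounds in total. Apart from estimating $\ell_j$, $c$ and $\hat g$, each round does $O(N)$ work.

On the event (18), the matrices $H$ and $B'$ have norm $\alpha^{-O(1)}$. For $B'$, this follows from $\mathcal U\subseteq\bar S_j$ and $1/p_v\le w_j(v)$, which give

$$
\|B'\|\le\alpha^{-1}\big(1+\|F_jW_{j,\bar S_j}F_j\|\big).
$$

Also $B\succeq\beta I$ with $\beta=\alpha^6/40$. The Appendix shows that, under these bounds, each vector of estimates takes $\alpha^{-O(1)}$ filter products.

Fix the iteration counts for these bounds in advance, and make the total sketching failure probability at most $\varepsilon/10$. The actual and ideal runs agree unless a sketch fails or (18) fails in the ideal run. This completes the proof of Theorem 1.

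For a general operator, one filter product takes $d$ products with $L$. For a Laplacian, it takes $d$ solves with $I+L/\omega_{j+1}$. These systems are symmetric and diagonally dominant, after diagonal scaling in the normalized case, so [22] applies. Reconstruction solves one system in $\mathcal M$, whose condition number is $\alpha^{-O(1)}$. The Appendix accounts for inexact solves. Since $1/\alpha$ and $d$ are polynomial in $\varepsilon^{-1}\log(N\Gamma)$, this completes the proof of Theorem 2.

**Table I.** Selection for a band of dimension $r$, assuming a constant relative spectral gap.

| Method | Samples | Selection cost | Stability guarantee |
|---|---|---|---|
| Spectral proxies [1] | Any $m$ | $m$ eigenvector problems | None in advance |
| Volume sampling, barriers [4]–[6] | $(1+\varepsilon)r$ | At least $Nr$ | One bandwidth |
| Independent sampling [11] | $O(r\log r)$ | $O(\log N)$ filterings | One bandwidth |
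| Theorem 2 | $(1+\varepsilon)r$ | $\kappa\lvert E\rvert$ | All bandwidths, one ordering |

The exponent in $\kappa$ is large and has not been optimized. The result is asymptotic, and we make no claim that these parameter choices compete with existing heuristics in practice.

## V. The Need for Oversampling

For a general variation operator, the extra samples are essential to the speed. The following argument uses rotational invariance, as do the query lower bounds in [23].

**Proposition 3.** *Let $N=2r+1$. Suppose a randomized algorithm accesses $L$ through at most $q$ adaptive matrix–vector products. Suppose that, for every orthogonal projector $L$, it returns with probability at least $2/3$ a uniqueness set for $PW_0$ of size exactly $\dim PW_0$. Then $q>r/10$.*

*Proof.* Suppose $q\le r/10$. Let $P=I-L$ be a uniformly random projector of rank either $r$ or $r+1$. The output size distinguishes these cases, so the two transcript laws have total variation distance at least $1/3$.

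Fix the algorithm's seed. The span of the previous queries and answers is $P$-invariant, and $P$ is known on it. We may therefore take each new query $x$ to be a unit vector orthogonal to this span. After $t$ queries, the span almost surely has dimension $2t$, and $P$ has rank $t$ on it. By rotational invariance, $P$ is conditionally uniform on its complement.

The next answer is equivalent to

$$
Px=\theta x+\sqrt{\theta(1-\theta)}\,u,
$$

where $u$ is an independent uniform unit vector orthogonal to $x$ and the known span. Put $a=(r-t)/2$. In the two cases, $\theta$ has law $\operatorname{Beta}(a,a+\frac12)$ or $\operatorname{Beta}(a+\frac12,a)$. With $\psi$ the digamma function, their relative entropy is

$$
\tfrac12\big(\psi(a+\tfrac12)-\psi(a)\big)
\le\tfrac12\big(\psi(a+1)-\psi(a)\big)=\frac1{r-t}.
$$

The chain rule bounds the relative entropy of the transcripts by $q/(r-q)\le1/9$. Pinsker's inequality then bounds their total variation distance by $\sqrt{1/18}<1/3$, a contradiction. ∎

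For these operators and $\varepsilon<1/(r+1)$, the guarantees of Theorem 2 force the exact sample count. Hence $\Omega(1/\varepsilon)$ products are necessary in the worst case. Every filter of a projector costs one product, so the bound also holds when ideal low-pass filters are available.

## VI. Conclusion

One ordering of the vertices gives stable sampling near the Nyquist count at every bandwidth. Both the ordering and the reconstructions can be computed in nearly linear time, without the Fourier basis. With slack $1+\varepsilon$ in sample count and frequency, this supplies a guarantee of the kind asked for in [1].

It remains open to remove the logarithmic factors from the stability bound, to reduce the exponents enough for practical use, and to treat nonsymmetric variation operators.

## Appendix: Computing the Estimates

All estimates use random sketches [24]. Since $\log N\le1/\alpha$, the failure probability of each can be made any fixed power of $\alpha$ at cost $\alpha^{-O(1)}$.

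*Scores and residuals.* For a matrix $R$, average $(Rz)_v^2$ over $O(\log(N/\delta'))$ independent standard Gaussian vectors $z$. With probability at least $1-\delta'$, this estimates every $(RR^\top)_{vv}$ within relative error $1/10$.

For the scores, take $R=F_j$. For the residuals, take

$$
R=F_jH^{-1}\begin{bmatrix}I&F_jW_{j,X_j}^{1/2}\end{bmatrix},
$$

which satisfies $RR^\top=C$. Substituting these estimates into $\ell_j^*$ and $c^*$ and multiplying by $3/2$ gives the required one-sided bounds. Both targets are at least $\alpha^2/N$, so much smaller additive errors are harmless.

*Tilted inclusion probabilities.* The entries of $h$ may be large, but diagonal scaling removes their effect on conditioning. Let

$$
U=\operatorname{diag}\big((1+e^{h_i})^{-1/2}\big),\qquad
V=\operatorname{diag}\big((1+e^{-h_i})^{-1/2}\big).
$$

Then $U^2+V^2=I$, and $\mathbf1-m_B(h)$ is the diagonal of

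$$
R=(I+e^{h/2}Be^{h/2})^{-1}=U(U^2+VBV)^{-1}U.
$$

For every $h$, the spectrum of $U^2+VBV$ lies in $[\beta,\max(1,\|B\|)]$.

For a random sign vector $z$, the variable $z_i(Rz)_i$ has mean $R_{ii}$. Its deviation is subgaussian with variance parameter $\sum_{l\ne i}R_{il}^2\le1$. Thus $O(\gamma^{-2}\log(N/\delta'))$ vectors estimate the whole diagonal within $\gamma/4$.

Do the same for $B'$ at $h+t\mathbf1$. Subtracting the two estimates of inclusion probabilities and adding $2\gamma$ gives an admissible $\hat g$.

*Linear systems and precision.* On the event (18), all these systems, and the system in $\mathcal M$, have known spectral bounds with ratio $\alpha^{-O(1)}$. Richardson iteration reaches any fixed inverse polynomial accuracy in $N/\alpha$ within $\alpha^{-O(1)}$ steps.

Evaluate the filters by Horner's rule, noting that the coefficients of $\varphi$ are at most $3^d$ in magnitude. Each sketch vector or reconstruction is then a fixed sequence of $\alpha^{-O(1)}$ linear operations, each of norm at most $\exp(\alpha^{-O(1)})$. Accuracy $\exp(-\alpha^{-c})$ in the Laplacian solves therefore suffices, for a large absolute constant $c$. Their cost is logarithmic in the inverse accuracy, so this adds only another factor $\alpha^{-O(1)}$.

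## References

[1] A. Anis, A. Gadde and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, 2016; arXiv:1510.00297.

[2] S. Chen, R. Varma, A. Sandryhaila and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, 2015.

[3] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Trans. Signal Process.*, 2018.

[4] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[5] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[6] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[7] Y. T. Lee and H. Sun, "An SDP-based algorithm for linear-sized spectral sparsification," *STOC*, 2017.

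[8] A. Sakiyama, Y. Tanaka, T. Tanaka and A. Ortega, "Eigendecomposition-free sampling set selection for graph signals," *IEEE Trans. Signal Process.*, 2019.

[9] A. Jayawant and A. Ortega, "Practical graph signal sampling with log-linear size scaling," *Signal Processing*, 2022.

[10] N. Tremblay, P.-O. Amblard and S. Barthelmé, "Graph sampling with determinantal processes," *EUSIPCO*, 2017.

[11] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[12] R. Shah and J. Urschel, "Entry growth in Gaussian elimination," arXiv:2608.19189, 2026.

[13] R. Lyons, "Determinantal probability: Basic properties and conjectures," *Proc. ICM*, 2014; arXiv:1406.2707.

[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013; A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

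[15] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu and K. Yu, "Parallel discrete sampling via continuous walks," *STOC*, 2023.

[16] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, "Sampling is as easy as learning the score," *ICLR*, 2023.

[17] M. Dereziński, "Fast determinantal point processes via distortion-free intermediate sampling," *COLT*, 2019.

[18] A. Deshpande and S. Vempala, "Adaptive sampling and fast low-rank matrix approximation," *RANDOM*, 2006; M. B. Cohen, C. Musco and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," *SODA*, 2017.

[19] R. Frostig, C. Musco, C. Musco and A. Sidford, "Principal component projection without principal component analysis," *ICML*, 2016.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

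[22] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[23] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, "Querying a matrix through matrix-vector products," *ICALP*, 2019.

[24] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011; C. Bekas, E. Kokiopoulou and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, 2007.
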